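# WEIGHTS AND WAITING: THE PRICE OF A GROWING CALIBRATION POOL IN WEIGHTED CONFORMAL STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A battery campaign can end a test early when a weighted conformal p-value falls to $\alpha$. With a calibration pool of fixed size, a good cell is then stopped with probability at most $\alpha$. Anonymous (2027) cap this probability for unweighted ranks when the pool size is chosen adaptively, and leave the weighted case open. We resolve it for one look, an i.i.d. calibration stream with continuous scores, and weights that do not depend on the pool. Let $B$ bound the ratio of the largest weight to the smallest. If the moment of decision may depend on the cell being judged, the worst false-stop probability has order $\min\{1,\alpha(1+\ln B)\}$ and tends to one as $B\to\infty$, so no weight-free cap exists. As $\alpha\to0$ and $B\to\infty$ with $\alpha B\to0$, it is $(c_*+o(1))\,\alpha\ln B$ for an explicit $c_*\approx0.455$. If the moment depends only on the pool, a weight-free cap does exist, and its value is $(2+o(1))\,\alpha\ln(1/\alpha)$ as $\alpha\to0$. Half of that cap appears abruptly at $B\approx1/\alpha$. The factor $\ln B$ is not a defect of the p-value: under cell-dependent timing, every valid rule calibrated on good cells pays it in the pool size needed to stop clearly bad cells.

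## 1 INTRODUCTION

A cycling test holds a channel for weeks, and a test that has been stopped cannot be resumed. Anonymous (2027) control the probability of stopping a good cell by running a randomized stream of calibration cells beside the optimizer. The optimizer and the stream sample designs differently, so each decision uses a weighted conformal p-value (Tibshirani et al., 2019). The stream keeps delivering records, so the p-value also depends on when the decision is taken.

For unweighted ranks, their Theorem 3 bounds the false-stop probability by $\alpha\kappa$ under arbitrary timing, including timing that reads the pool and the scores. They call this bound the reuse wall. Its factor is $\kappa=4.32$ at $\alpha=0.1$. The rule they deploy is weighted, and they state the weighted extension as open.

Weights create two difficulties. *(C1) Different weights become visible at different times.* A cell of weight $w$ typically needs a pool of size proportional to $w/\alpha$ before it can be stopped. Each scale of weights therefore gives a schedule a fresh chance to spend the budget. *(C2) One record can change the decision.* A heavy record with a high score divides the p-values of light cells by a large factor at the moment it arrives. We compute the cost of both effects to first order (Table 1).

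**Contributions.** All results concern the one-look, fixed-weight model of Section 2. **(i) The wall does not extend.** If timing may read the test cell, the worst false-stop probability has order $\min\{1,\alpha(1+\ln B)\}$, and we find its leading term when $\alpha\to0$, $B\to\infty$ and $\alpha\ln B\to0$ (Theorem 1). **(ii) A different wall holds for timing that ignores the test cell.** Its height is $(2+o(1))\,\alpha\ln(1/\alpha)$ as $\alpha\to0$ (Theorem 2). The leading terms in (i) and (ii) exclude a window just below $B=1/\alpha$. **(iii) A lower bound for all good-only rules.** Under the timing of (i), no rule avoids the factor $\ln B$ in calibration size (Theorem 3). When $\alpha\to0$, $B\to\infty$ and $\alpha B\to0$, the weighted p-value at a reduced level is within a factor $1.24$ of the best possible (Corollary 1).

## 2 PROBLEM SETTING

**Notation.** There are finitely many arms. Calibration arms are drawn from a pmf $\pi_{\rm cal}$, and the test arm from a fixed pmf $\pi$, both positive. The weight $w(a)$ is $\pi(a)/\pi_{\rm cal}(a)$, rescaled to lie in $[1,B]$. Given its arm, a cell is good or bad and has a continuously distributed score, with low scores looking unpromising.

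The good calibration records $(a_i,S_i)_{i\ge1}$ are i.i.d. with law $P$. A good test cell $(a_0,S_0)$ is independent of them and has law $Q$. Conditioning on goodness multiplies both arm laws by $\Pr[\text{good}\mid a]$, so
$$dQ/dP=w/\mu,\qquad \mu=\mathbb E_P\,w .$$
An *instance* is a choice of the two pmfs and the cell laws. Write $w_i=w(a_i)$, take $\alpha\le1/2$, and put $\beta=\alpha/(1-\alpha)$.

**The decision problem.** With $K$ records, the cell is stopped if
$$p_K=\frac{w_0+\sum_{i\le K}w_i\mathbf 1\{S_i\le S_0\}}{w_0+\sum_{i\le K}w_i}\le\alpha. \tag{1}$$
For fixed $K$ this has probability at most $\alpha$. A *schedule* is a random choice of $K$, where $K=\infty$ means that the cell is never judged. It is *blind* if $K$ and the stream are jointly independent of the test cell. An *informed* schedule is unrestricted, as in Theorem 3 of Anonymous (2027).

Let $R_{\rm bl}(\alpha,B)$ and $R_{\rm inf}(\alpha,B)$ be the suprema of $\Pr[p_K\le\alpha]$ over instances and over schedules of each kind. The probability averages over the stream and the good test cell, including its arm.

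## 3 CONSTRUCTION

### 3.1 A POISSON CLOCK

Give the records the arrival times of an independent Poisson process of rate $1/\mu$. This leaves the sequence $(p_K)$ unchanged. The records now form a Poisson process with intensity $dt\otimes\nu$, where $\nu=P/\mu=Q/w$.

Among the records present at time $t$, let $W_t$ be the total weight, $D_t$ the largest weight, and $\ell_t(s)$ the weight of those with score at most $s$. Put $W'_t=W_t-D_t$ and $Y_t=w_0+\ell_t(S_0)$. Then $\mathbb EW_t=t$, and (1) is equivalent to
$$Y_t\le\beta\,\big(W_t-\ell_t(S_0)\big). \tag{2}$$

### 3.2 THE STAIRCASE

Every lower bound uses one family of instances. All cells are good, $\pi$ is given below, and $\pi_{\rm cal}\propto\pi/w$.

| Arm | Mass under $\pi$ | Weight | Scores uniform on | Arrival rate |
|---|---|---|---|---|
| top | $q$ | $w_\top\in\{1,1/\beta\}$ | $(1,2)$ | $q/w_\top$ |
| light | $\delta$ | $1$ | $(0,1)$ | $\delta$ |
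| step $j\le J$ | $v$ | $w_{(j)}$ | $(-j,1-j)$ | $v/w_{(j)}$ |

Here $q+\delta+Jv=1$, and the step weights increase geometrically with ratio $g>1$. An arm of zero mass is omitted.

Put $h=\beta w_\top\le1$. Let $N_t$ count the top records, and let $M^j_t$ be the weight of the records on steps $j,\dots,J$. By (2), a test cell on step $j$ is stopped at time $t$ whenever
$$w_{(j)}+M^j_t\le hN_t. \tag{3}$$
The steps produce (C1): heavier steps score lower but arrive later, so each step has a period in which nothing lies beneath it. The light and top arms produce (C2): if $w_\top=1/\beta$, one top record stops any light cell that scores below the whole pool.

## 4 THEORY

Define
$$f(u)=\frac{1-e^{-u}}u,\qquad G(x)=\int_x^\infty f(u)\frac{du}u,\qquad c_*=\max_{x>0}\frac{e^{-x}}{G(x)}.$$
Numerically $c_*\approx0.455$, attained at $x_*\approx0.63$. Also put
$$H=\mathbf 1\{\alpha B\ge1\}\ln(1/\alpha),\qquad \Lambda=\min\{\ln B,\,1/\alpha\}.$$
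A sequence of pairs $(\alpha,B)$ is *regular* if $\alpha\to0$, $B\to\infty$, and for some fixed $\eta>0$ every pair has $\alpha B\ge1$ or $\alpha B\le1-\eta$. All proofs are in Appendix A.

**Theorem 1 (Informed schedules).** (i) *There is an absolute constant $c_1$ such that for all $\alpha\le1/2$, $B\ge1$ and $x>0$,*
$$e^{-x/(1-\alpha)}\,\frac{\beta\ln B}{G(x)+\beta\ln B}\ \le\ R_{\rm inf}(\alpha,B)\ \le\ c_1\alpha(1+\ln B). \tag{4}$$
*Hence $R_{\rm inf}\asymp\min\{1,\alpha(1+\ln B)\}$, and $R_{\rm inf}\to1$ whenever $\alpha\ln B\to\infty$.*

(ii) *Along regular sequences with $\alpha\ln B\to0$,*
$$R_{\rm inf}(\alpha,B)=(1+o(1))\,\alpha\,(c_*\ln B+H).$$

**Theorem 2 (Blind schedules).** *Along regular sequences,*
$$R_{\rm bl}(\alpha,B)=(1+o(1))\,\alpha\,(\ln\Lambda+H).$$
*In particular, $\sup_BR_{\rm bl}(\alpha,B)=(2+o(1))\,\alpha\ln(1/\alpha)$ as $\alpha\to0$.*

The schedules in both lower bounds read only arm labels and never look ahead. The upper bounds also cover schedules that read every score and anticipate the stream.

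Table 1: Leading term of the worst false-stop probability divided by $\alpha$, along regular sequences.

| Schedule | $\alpha B\le1-\eta$ | $\alpha B\ge1$ | Supremum over $B$ |
|---|---|---|---|
| Fixed $K$ | $1$ | $1$ | $1$ |
| Blind | $\ln\ln B$ | $\min\{\ln\ln B,\ln\frac1\alpha\}+\ln\frac1\alpha$ | $2\ln\frac1\alpha$ |
| Informed | $c_*\ln B$ | $c_*\ln B+\ln\frac1\alpha$, if $\alpha\ln B\to0$ | $1/\alpha$ |

**Proof idea.** The total weight $W_t$ is random and may be very heavy-tailed. Lemma 2 replaces it by its mean $t$, except when one record supplies almost all of it. That exception costs $H$, and all other departures from the mean together cost $O(\alpha)$.

What remains is the chance that $Y_t$ meets a straight line. For informed schedules, each test score has a Lundberg exponent, and these exponents obey one linear constraint at every scale. Integrating the constraints against an explicit measure gives $c_*\ln B$, which the staircase attains. A blind schedule must serve all test cells at one time, so it can only choose the best of about $\Lambda$ scales. That choice gains $\ln\Lambda$.

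**Which prices can be removed.** One extra comparison removes $H$.

**Proposition 1 (Discounting the heaviest record).** *Suppose the rule stops only when (1) holds and $Y_t\le\beta W'_t$. As $\alpha\to0$ and $B\to\infty$, its false-stop probability is at most $(1+o(1))\,\alpha c_*\ln B$ under informed schedules and $(1+o(1))\,\alpha\ln\Lambda$ under blind ones.*

The term $\ln B$ cannot be removed. A *good-only rule* is any randomized function of $\pi$, $\pi_{\rm cal}$, the test cell's arm and score, and the first $K$ good records. Say it has *resolution* $b\in(0,1]$ and *power* $\rho$ if the following holds in every instance with weights in $[1,B]$: a cell of arm $a$ whose score lies below the support of the good scores is stopped with probability at least $\rho$ at every
$$K\ge w(a)/(b\mu).$$
Thus $1/b$ measures the calibration needed to stop a clearly bad cell. For unweighted ranks, $1/b\approx1/\alpha$ is the usual granularity floor.

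**Theorem 3 (A floor for every rule).** *Take any good-only rule with resolution $b$ and power $\rho$. The supremum of its false-stop probability, over instances and over schedules in which $K$ is a deterministic function of the test arm, is at least*
$$\rho\,e^{-1-b}\,\frac{b\ln B}{1+b\ln B}.$$

**Corollary 1.** *Let $\alpha\to0$, $B\to\infty$ and $\alpha B\to0$. A good-only rule of power $1-o(1)$ whose false-stop probability is at most $\alpha$ under every schedule has $b\le(e+o(1))\,\alpha/\ln B$. Rule (1) at a reduced level is such a rule, with $b=(1-o(1))\,\alpha/(c_*\ln B)$. The ratio of the two is $ec_*\approx1.24$.*

**Scope.** The upper bounds hold conditionally on any acquisition pmf that is independent of the calibration stream. They extend to several looks by a union bound. The lower bounds use a fixed pmf, so they also apply to any model that allows feedback.

## 5 EXAMPLES

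**Two arms suffice to break validity.** Take $\pi=(\frac12,\frac12)$ and $\pi_{\rm cal}=(1-\alpha,\alpha)$, with every score of the second arm above every score of the first. Wait until the pool contains a record from the under-sampled second arm, then decide. This schedule is blind and reads no score. By Lemma 6 its false-stop probability is at least
$$\frac{\alpha}{2(1-\alpha)}\ln\frac1\alpha .$$
This exceeds $0.127$ at $\alpha=0.1$, where the weight ratio is $9$. It exceeds $3.4\alpha$ at $\alpha=0.001$.

**The unweighted formula fails under both kinds of timing.** At $\alpha=0.1$, the lower bound in (4) with $x=0.2$ and $B=e^{23}$ exceeds the unweighted wall of $0.432$. As $\alpha\to0$, the factor of Anonymous (2027) satisfies $\kappa\le(1+o(1))\ln(1/\alpha)$ (Appendix A, last remark). By Theorem 2, blind schedules with suitable weights therefore exceed that wall by a factor of at least $2-o(1)$.

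## 6 RELATED WORK

**Weighted p-values at a fixed size.** The statistic (1) is the corrected importance-sampling p-value of Harrison (2012) and the weighted conformal p-value of Tibshirani et al. (2019). Wang & Goel (2026) and Pournaderi (2026) study how weights affect coverage conditional on a calibration set of fixed size.

**Growing calibration sets.** The closest result is Theorem 3 of Anonymous (2027), which sums Chernoff bounds over pool sizes and requires equal weights. Besag & Clifford (1991) and Stoepker & Castro (2024) design sequential Monte Carlo p-values for direct sampling. Scharfstein & Kuchibhotla (2026) construct time-uniform conformal sets. Hultberg et al. (2026) obtain anytime-valid risk control with high probability, also under known importance weights, by adding a correction term. They prove that its iterated-logarithm rate is optimal in the unweighted case. These works build procedures that tolerate optional stopping. To our knowledge, none determines the error of the uncorrected weighted p-value or proves a floor that grows with $\ln B$.

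**Borrowed tools.** The exponential bounds in Lemmas 3 and 5 are Lundberg's method from ruin theory. The integral producing $y(1+\ln(1/y))$ in Lemma 2 is the one in Doob's $L\log L$ inequality. Lemma 1 is the usual weighted rank argument in Poisson form.

## 7 LIMITATIONS AND CONCLUSION

**Limitations.** The sharp constants are asymptotic. They omit the window $\alpha B\uparrow1$, and for informed schedules we give only the order when $\alpha\ln B$ is of constant size. The term $\ln\ln B$ matters only for very large weight ratios. We do not decide whether $0.432$ remains a valid cap at $\alpha=0.1$ with ratios in the hundreds. We also do not address the separate conjecture of Anonymous (2027) about acquisitions that learn the pool from earlier stops. There are no experiments.

**Conclusion.** With weights, the cost of a growing pool depends on what the schedule can see. Timing that ignores the test cell has a weight-free cap of about $2\alpha\ln(1/\alpha)$. Timing that sees its arm has none, and every good-only rule then pays for the range of the weights in calibration size.

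## A PROOFS

**Setup.** We use two facts about a Poisson process $\xi$ with intensity $\Theta$ (Last & Penrose, 2017, Theorems 4.1, 4.4 and 20.4).

- *Mecke's equation.* For $F\ge0$, $\mathbb E\sum_{x\in\xi}F(x,\xi)=\int\mathbb EF(x,\xi+\delta_x)\,\Theta(dx)$. The analogous formula holds for ordered pairs of distinct points.
- *Harris's inequality.* An event preserved by adding points and an event preserved by deleting points are negatively correlated.

Fix $\varepsilon\in(0,1/2]$ and put $r=1+\varepsilon$ and $t_j=r^j$ for $j\in\mathbb Z$. Let $m(t)=\mathbb E_Q\min\{w/t,\,t/w\}$. Summing two geometric series gives, for every $u>0$,
$$\sum_jm(ut_j)\le2r/\varepsilon\le3/\varepsilon. \tag{5}$$

**Lemma 1 (Fixed time).** *For $t,C>0$, $\Pr[Y_t\le C]\le C/t$.*

*Proof.* Sum $w_i\mathbf 1\{\ell_t(S_i)\le C\}$ over the records present at time $t$. If $s$ is the largest score counted, the sum is at most $\ell_t(s)\le C$. By Mecke's equation its mean is $t\int w\Pr[w+\ell_t(s)\le C]\,d\nu=t\Pr[Y_t\le C]$. □

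**Lemma 2 (Reduction to a line).** *Let $y=r^2\beta\le1$. Outside an event of probability at most*
$$\mathbf 1\{yB\ge1\}\,y\big(1+\ln(1/y)\big)+81\beta\varepsilon^{-4},$$
*every time $t$ at which (2) holds satisfies $Y_t\le yt$.*

*Proof.* Inequality (2) gives $Y_t\le\beta W_t$, so we need only treat times with $W_t>r^2t$.

*Case 1: $W_t\le rD_t$.* The heaviest record has weight $w>t$ and arrival time $u\le t$. It therefore satisfies $u\le w$ and $Y_{u-}\le yw$. By Mecke's equation and Lemma 1, the expected number of records with these two properties is at most
$$\int d\nu\int_0^w\min\{1,yw/u\}\,du=y\big(1+\ln(1/y)\big),$$
where we used $\int w\,d\nu=1$. There are no such records if $yB<1$, since $Y\ge1$.

*Case 2: $W_t>rD_t$.* Then $W_t<(r/\varepsilon)W'_t$. Choose $j$ with $t_{j-1}<t\le t_j$. Adding a record never decreases $W'$, and $W_{t_j}>r^2t_{j-1}=rt_j$. Hence
$$Y_{t_{j-1}}\le\beta X_j,\qquad X_j:=(r/\varepsilon)\,W'_{t_j}\mathbf 1\{W_{t_j}>rt_j\}. \tag{6}$$
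Given the test cell, both $Y_{t_{j-1}}$ and $X_j$ increase when records are added, and $X_j$ does not involve the test cell. Harris's inequality and Lemma 1 bound the probability of (6) by
$$\sum_{k\in\mathbb Z}\Pr[Y_{t_{j-1}}\le2^{k+1}]\,\Pr[\beta X_j\ge2^k]\le\frac{4\beta\,\mathbb EX_j}{t_{j-1}}. \tag{7}$$

To bound $\mathbb EX_j$, write $t=t_j$ and $m=m(t)$, and call a record *large* if $w>t$. Let $A$ be the total weight of the other records present. Then $\mathbb EA\le t$ and $\operatorname{Var}A=t\,\mathbb E_Q[w;w\le t]\le t^2m$. The expected number of large records is $\mathbb E_Q[t/w;w>t]\le m$. Chebyshev's inequality gives
$$\Pr[W_t>rt]\le m+m/\varepsilon^2.$$
Next, $W'_t\le A+\Pi$, where $\Pi$ sums $\sqrt{w_iw_k}$ over unordered pairs of large records. By Mecke's equation and Jensen's inequality,
$$\mathbb E\Pi=\tfrac12t^2\big(\mathbb E_Q[w^{-1/2};w>t]\big)^2\le tm/2 .$$
Also $(A-2t)_+\le(A-\mathbb EA)^2/(4t)$, whose mean is at most $tm/4$. Therefore
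$$\mathbb E[W'_t;W_t>rt]\le2t\Pr[W_t>rt]+\tfrac34tm\le3tm/\varepsilon^2 .$$
So (7) is at most $12\beta r^2\varepsilon^{-3}m(t_j)$. Summing over $j$ with (5) gives at most $81\beta\varepsilon^{-4}$. □

**Lemma 3 (Meeting a line, informed).** *For $y>0$, $\Pr[\exists t:Y_t\le yt]\le y\,(c_*\ln B+O(1))$, with an absolute implied constant.*

*Proof.* Put $\Phi(s,z)=\mathbb E_Q[f(zw);S\le s]$. Then $\mathbb Ee^{-z\ell_t(s)}=e^{-tz\Phi(s,z)}$. If $\Phi(s,z)\ge y$, the process $e^{z(yt-\ell_t(s))}$ is a supermartingale started at $1$. By the maximal inequality, $yt-\ell_t(s)$ reaches $w$ with probability at most $e^{-zw}$.

Let $z(s)=\sup\{z>0:\Phi(s,z)\ge y\}$, with $\sup\emptyset=0$. It is finite because $\Phi\le1/z$. Averaging over the test cell,
$$\Pr[\exists t:Y_t\le yt]\le\mathbb E_Q\,e^{-z(S)w}. \tag{8}$$
If $z(s)<z$, then $\Phi(s,z)<y$. Since $\Phi(\cdot,z)$ is the distribution function of a finite measure, the set on which it is below $y$ has measure at most $y$. Thus for every $z>0$,
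$$\mathbb E_Q[f(zw);\,z(S)<z]\le y. \tag{9}$$

Define a measure on $(0,\infty)$, with $\delta_z$ the unit mass at $z$, by
$$\lambda=\frac{\delta_{1/B}}{f(1)}+c_*\mathbf 1_{(1/B,2)}\frac{dz}z+\frac{c_*\,\delta_2}{1-e^{-2}}+\mathbf 1_{(2,\infty)}\frac{z\,dz}{e^z-1}.$$
Its total mass is $c_*\ln B+O(1)$. We claim that
$$\int_{(x,\infty)}f(zw)\,\lambda(dz)\ge e^{-xw}\qquad(x\ge0,\ 1\le w\le B). \tag{10}$$

- If $x<1/B$, the first atom contributes at least $1$, because $f$ is decreasing.
- If $1/B\le x<2$, the second term contributes $c_*(G(xw)-G(2w))$. The atom at $2$ contributes at least $c_*/(2w)\ge c_*G(2w)$. The sum is at least $c_*G(xw)\ge e^{-xw}$.
- If $x\ge2$, use that $(e^u-1)/u^2$ increases on $[2,\infty)$. This gives $f(zw)\,z/(e^z-1)\ge we^{-zw}$ for $z\ge2$. Integrate over $z>x$.

Apply (10) with $x=z(S)$ in (8), exchange the integrals, and use (9). □

**Lemma 4 (Meeting a line, blind).** *Let $V(t,C)=Q\{(w,s):w+\ell_t(s)\le C\}$, which is a function of the stream and its clock. For $y\ge\alpha$ and $B\ge e$,*
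$$\mathbb E\sup_tV(t,yt)\le r^2y\ln\Lambda+O_\varepsilon(y).$$

*Proof.* Put $u=ry$, $C_j=ut_j$ and $V_j=V(t_j,C_j)$. For $t_j\le t<t_{j+1}$ we have $V(t,yt)\le V_j$. Also $V_j=0$ if $C_j<1$.

Fix $x\ge3$. If $Q(w\le C_j)\le xu$, then $V_j\le xu$ surely. Otherwise choose $s$ with $Q(w\le C_j,S\le s)=xu$. Let $Z$ be the sum of $w_i/C_j$ over the records present at $t_j$ that have $w_i\le C_j$ and $S_i\le s$. If $Z>1$, every pair counted by $V_j$ has weight at most $C_j$ and score below $s$. So $\{V_j>xu\}\subseteq\{Z\le1\}$.

The variable $Z$ is compound Poisson with jumps in $(0,1]$, mean $x$, and variance
$$\sigma_j=u^{-1}\mathbb E_Q[w/C_j;\,w\le C_j,\,S\le s]\le\min\{m(C_j)/u,\ xB/C_j\}.$$
We use two Chernoff bounds. For $0\le a\le1$, concavity gives $1-e^{-\theta a}\ge a(1-e^{-\theta})$. Taking $\theta=\ln x$ yields $\Pr[Z\le1]\le xe^{1-x}$. The inequality $1-e^{-\theta a}\ge\theta a-\theta^2a^2/2$ yields $\Pr[Z\le1]\le e^{-d/\sigma_j}$, where $d=(x-1)^2/2\ge x-1\ge2$. If $\sigma_j<1$, then $e^{-d/\sigma_j}\le e^{-d}e^{1-1/\sigma_j}\le\sigma_je^{1-x}$. In all cases,
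$$\Pr[V_j>xu]\le\min\{1,\sigma_j\}\,xe^{1-x}.$$

Sum $\min\{1,\sigma_j\}$ over the relevant $j$ with $C_j\ge1$. The first bound on $\sigma_j$ and (5) give at most $3/(\varepsilon\alpha)$. The second gives at most $x(\ln B/\ln r+1+r/\varepsilon)$. Hence
$$\Pr[\sup_jV_j>xu]=O(\varepsilon^{-1}\Lambda x^2e^{-x}).$$
The integral of this bound over $x\ge\max\{3,r\ln\Lambda\}$ is $O_\varepsilon(1)$, and the lemma follows. □

**Lemma 5 (Stopping a step).** *In a staircase with $v=\beta q\ln g/G(x)$, inequality (3) holds at some time with probability at least $\exp\{-gx(1+h/w_{(j)})\}$.*

*Proof.* Let $X_t=hN_t-M^j_t$ and $z=gx/w_{(j)}$. Since $f$ is decreasing,
$$\sum_{i\ge j}f(zw_{(i)})\le\sum_{k\ge1}f(xg^k)\le G(x)/\ln g .$$
Top records arrive at rate $\beta q/h$, so
$$\ln\mathbb Ee^{zX_1}=\frac{\beta q}h(e^{zh}-1)-zv\sum_{i\ge j}f(zw_{(i)})\ge0 .$$
Thus $e^{zX_t}$ is a submartingale. Let $\tau$ be the first time that $X_t\ge w_{(j)}$. The stopped process is bounded by $e^{z(w_{(j)}+h)}$.

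A nonzero compound Poisson process either tends to $-\infty$ or is unbounded above, almost surely. So $X_t\to-\infty$ on $\{\tau=\infty\}$. Optional stopping and bounded convergence give $1\le e^{z(w_{(j)}+h)}\Pr[\tau<\infty]$. □

**Lemma 6 (The first top record).** *In a staircase with $w_\top=1/\beta$, let $T$ be the first top arrival and $\gamma=\sum_jv/w_{(j)}$. The probability that the test cell is light, $T\le\theta$, and (2) holds at $T$ is at least*
$$\int_0^\theta\beta q\,e^{-(\beta q+\gamma)t}\,\frac{1-e^{-\delta t}}t\,dt. \tag{11}$$
*With no steps, $\theta=\infty$ and $\delta=q=1/2$, this equals $(\beta/2)\ln(1/\alpha)$. With $\delta=\varepsilon$, $\gamma\le\beta$ and $\theta=\varepsilon/\beta$, it is at least $\beta qe^{-2\varepsilon}\ln(\varepsilon^2/\beta)$.*

*Proof.* The time $T$ has density $\beta qe^{-\beta qt}$. No step record has arrived by $t$ with probability $e^{-\gamma t}$. The test cell is light and below all light records present at $t$ with probability $\int_0^1\delta e^{-\delta st}ds=(1-e^{-\delta t})/t$. These events are independent, and on their intersection $Y_T=1=\beta w_\top$, so (2) holds.

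The first evaluation is Frullani's integral, with $1+1/\beta=1/\alpha$. The second uses $\int_0^a f(u)\,du\ge\ln a$. This holds because the difference of the two sides decreases to Euler's constant. □

**Proof of Theorem 1.** *Upper bounds.* Lemmas 2 and 3 give, when $y=r^2\beta\le1$,
$$R_{\rm inf}\le y\,c_*\ln B+\mathbf 1\{yB\ge1\}\,y\ln(1/y)+O_\varepsilon(\alpha). \tag{12}$$
For (i), take $\varepsilon=1/2$ and note that $yB\ge1$ implies $\ln(1/y)\le\ln B$. The case $y>1$ is trivial.

For (ii), choose $\varepsilon$ with $r^2(1-\eta)<1$. Then eventually $yB<1$ whenever $\alpha B\le1-\eta$, so the middle term of (12) is at most $yH$. The last term is negligible because $B\to\infty$. Let $\varepsilon\to0$.

*Lower bound in (i).* Assume $B>1$. Take $\delta=0$, $w_\top=1$, $g=B^{1/J}$, $w_{(j)}=g^j$, and $v$ as in Lemma 5. From $q+Jv=1$,
$$Jv=\frac{\beta\ln B}{G(x)+\beta\ln B}.$$
Judge a cell on step $j$ when (3) first holds. Since $h/w_{(j)}\le\beta$, it is stopped with probability at least $e^{-gx/(1-\alpha)}$. Letting $J\to\infty$ proves (4).

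A single arm with fixed $K\to\infty$ shows $R_{\rm inf}\ge\alpha$. Together with (4) at $x=1$, this gives the stated order. For the limit, let $\alpha\ln B\to\infty$ in (4), then let $x\to0$.

*Lower bound in (ii).* Take $\delta=\varepsilon$. Put $w_\top=1/\beta$ if $\alpha B\ge1$, and $w_\top=1$ otherwise. Choose $J$ so that $g=(\varepsilon B)^{1/J}\le1+\varepsilon$. Put $w_{(j)}=g^j/\varepsilon$ and $v=\beta q\ln g/G(x_*)$.

All weights lie in $[1,B]$. Also $Jv=\beta q\ln(\varepsilon B)/G(x_*)\to0$, so $q\to1-\varepsilon$. By Lemma 5, step cells contribute at least
$$Jv\,e^{-x_*(1+\varepsilon)^2}=(1-O(\varepsilon)-o(1))\,\alpha c_*\ln B .$$
If $\alpha B\ge1$, judge a light cell at the first top arrival. Here $\gamma\le\varepsilon v/(g-1)\le\varepsilon\beta/G(x_*)\le\beta$ for small $\varepsilon$. By Lemma 6, light cells contribute at least $(1-O(\varepsilon)-o(1))\,\alpha\ln(1/\alpha)$. The two contributions come from different test arms, so they add. Let $\varepsilon\to0$. □

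**Proof of Theorem 2.** *Upper bound.* Let $t$ be the decision time of a blind schedule. Given the stream, the clock and $t$, the test cell still has law $Q$. So $\Pr[Y_t\le yt]\le\mathbb E\sup_tV(t,yt)$. With $\varepsilon$ chosen as after (12), Lemmas 2 and 4 give
$$R_{\rm bl}\le r^4\beta(\ln\Lambda+H)+O_\varepsilon(\alpha).$$
Since $\Lambda\to\infty$, the last term is negligible. Let $\varepsilon\to0$.

*Lower bound.* Take $\delta=\varepsilon$ and $w_\top$ as in the proof of Theorem 1(ii). Put
$$x=(1-\varepsilon)\ln\Lambda,\quad J=\lfloor\Lambda^{1-\varepsilon/2}\rfloor,\quad g=x^2,\quad w_{(j)}=g^j,\quad v=\frac{x\beta q}{r},\quad\tau_j=\frac{r\,w_{(j)}}{\beta q}.$$
For large $\Lambda$ we have $J\ln g\le\Lambda\le\ln B$, so the weights are admissible. Since $\beta\Lambda\le2$, we have $Jv\to0$ and $q\to1-\varepsilon$. Also $\gamma\le v/(g-1)\le\beta$ and $\tau_1>\varepsilon/\beta$.

The schedule generates the Poisson clock itself and has two clauses.

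1. If $\alpha B\ge1$ and the first top record arrives by time $\varepsilon/\beta$, decide at its arrival.
2. Otherwise decide at $\tau_{j^*}$, where $j^*$ is the first $j$ such that step $j$ has no record by time $\tau_j$. If there is no such $j$, do not judge the cell.

By Lemma 6, the first clause contributes at least $(1-O(\varepsilon)-o(1))\,\alpha H$. It is triggered with probability at most $\varepsilon$.

Step $j$ has no record by $\tau_j$ with probability $e^{-x}$, independently over $j$. Since $Je^{-x}\to\infty$, the index $j^*$ exists with probability $1-o(1)$.

The event $\{j^*=j\}$ involves only steps $1,\dots,j$. Given this event, the expected number of records on heavier steps by $\tau_j$ is at most $x/(g-1)=o(1)$. Moreover $N_{\tau_j}$ is Poisson with mean $rw_{(j)}/h\ge g\to\infty$. So $hN_{\tau_j}\ge w_{(j)}$ with probability $1-o(1)$, uniformly in $j$.

Thus, with probability at least $1-\varepsilon-o(1)$, the second clause applies and (3) holds for $j^*$. The test cell lies on that step with probability $v$, independently. This contributes $(1-O(\varepsilon)-o(1))\,\alpha\ln\Lambda$, on an event disjoint from the first clause. Let $\varepsilon\to0$.

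Finally, $R_{\rm bl}$ is nondecreasing in $B$. For every $B\ge e^{1/\alpha}$ we have $\ln\Lambda=H=\ln(1/\alpha)$, which gives the statement about the supremum. □

**Proof of Proposition 1.** At a stop with $W_t>r^2t$, the extra condition gives $Y_t\le\beta W'_t$, and hence (6). Case 1 of Lemma 2 is therefore not needed, and the exceptional event has probability at most $81\beta\varepsilon^{-4}$. Apply Lemmas 3 and 4 as before. □

**Proof of Theorem 3.** Assume $B>1$. Take a staircase with $\delta=0$, $w_\top=1$, $g=B^{1/J}$, $w_{(j)}=g^j$ and $v=bq\ln g$. Then $Jv=b\ln B/(1+b\ln B)$. Put
$$\gamma_j=\sum_{i\ge j}\frac v{w_{(i)}},\qquad Z_j=q+\sum_{i<j}\frac v{w_{(i)}},\qquad K_j=\Big\lceil\frac{w_{(j)}Z_j}{bq}\Big\rceil .$$
Judge a cell on step $j$ with $K_j$ records. Let $E_j$ be the event that none of them comes from steps $j,\dots,J$. Since $\gamma_jw_{(j)}\le vg/(g-1)\le bqg$ and $Z_j\ge q$,
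$$\Pr[E_j]=(1+\gamma_j/Z_j)^{-K_j}\ge\exp\Big\{-\frac{\gamma_jw_{(j)}}{bq}-\frac{\gamma_j}{Z_j}\Big\}\ge e^{-g(1+b)}.$$

Now consider a second instance with the same pmfs and scores, in which all cells on steps $j,\dots,J$ are bad. Its first $K_j$ good records have exactly the law of the original records given $E_j$. Their mean weight is $\mu_j=(q+(j-1)v)/Z_j\ge q/Z_j$, so $K_j\ge w_{(j)}/(b\mu_j)$. In this instance a cell on step $j$ scores below the support of the good scores. The rule must therefore stop it with probability at least $\rho$.

The rule's inputs have the same law in the original instance given $E_j$, where that cell is good. The false-stop probability is thus at least $\rho\,Jv\,e^{-g(1+b)}$. Let $J\to\infty$. □

**Proof of Corollary 1.** For a valid rule, Theorem 3 first forces $b\ln B\to0$ and hence $b\to0$. It then gives $b\ln B\le(e+o(1))\alpha$.

For the converse, run (1) at level $\alpha'=\alpha/(rc_*\ln B)$. By Theorem 1(ii) it is eventually valid at level $\alpha$. It stops a cell of weight $w$ that scores below the whole pool whenever $\sum_{i\le K}w_i\ge w/\alpha'$.

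Let $b=(1-\varepsilon)\alpha'$ and $K\ge w/(b\mu)$. The sum has mean $K\mu\ge w/b$ and variance at most $KB\mu$. By Chebyshev's inequality, it falls short with probability at most $bB/\varepsilon^2\to0$. Let $\varepsilon\to0$ slowly. □

**Remark (cold start).** Anonymous (2027) also abstain until the pool holds a fixed number $k$ of good records. This changes neither asymptotic formula. In those constructions, (3) requires at least $w_{(1)}$ top records, which exceeds $k$ for small $\varepsilon$ and large $\Lambda$. In (11), requiring $k$ light records replaces $1-e^{-\delta t}$ by $\Pr[\mathrm{Poisson}(\delta t)>k]$. This lowers the integral by at most $\beta\sum_{n\le k}1/n=O(\alpha)$. In the construction for (4), every stop through (3) uses at least $1/\beta$ records, so their choice $k=5$ is inactive at $\alpha=0.1$.

**Remark (size of the unweighted wall).** Their factor is
$$\kappa=1+\alpha^{-1}\int_\alpha^1\min\Big\{1,\frac{e^{-K_0\,\mathrm{kl}(\alpha,s)}}{1-e^{-\mathrm{kl}(\alpha,s)}}\Big\}ds,$$
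where $\mathrm{kl}$ is the Bernoulli divergence and $K_0\ge1/\beta$. Substitute $s=\alpha u$ and use $\mathrm{kl}(\alpha,\alpha u)\ge\alpha(u-1-\ln u)$. For $u\ge4$ the integrand is at most $(2/\alpha)e^{-(1-\alpha)(u-1-\ln u)}$. Its integral over $u\ge(1+\varepsilon)\ln(1/\alpha)$ tends to zero, and the integrand is at most $1$ elsewhere. Hence $\kappa\le(1+o(1))\ln(1/\alpha)$.
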